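# Worst-Case Ratios between Lagrangian and Linear-Programming Bounds for the Pooling Problem

Claude

*Autonomous unpublished manuscript*

Blending raw materials through intermediate pools leads to nonconvex planning problems whose global solution depends on good bounds. Adhya, Tawarmalani, and Sahinidis proved that a Lagrangian bound for this problem is never weaker, and is sometimes stronger, than the McCormick bound. We determine the size of this advantage when all lower bounds on flows are zero. With $l$ qualities and $r$ products, the worst-case ratio of the two profit bounds is exactly $\max\{1,\min\{r/2,2^{l-1}\}\}$.

In the same setting, we compare the stronger source-and-terminal linear program with the Lagrangian relaxation that retains the balances of each pool. If every pool has at most $n$ streams and $n$ products, the worst-case ratio is between 2 and 21 for one quality. It is unbounded but $O(\log n)$ for two qualities, $\Theta(n^{1/3})$ for four, and $\Theta(n/\log n)$ for arbitrarily many. For a fixed number of qualities, this Lagrangian bound can be approximated to any accuracy in polynomial time.

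## 1. Introduction

A pool mixes several streams and sends the same mixture to every product it feeds. This requirement produces bilinear constraints, which a branch-and-bound algorithm must relax. The usual choice is between a linear program (LP) and a more expensive Lagrangian relaxation, so it is useful to know how much the second can gain.

Adhya, Tawarmalani, and Sahinidis [1] dualized every constraint except the variable bounds. Their main theorem states that the resulting bound is at least as tight as the McCormick LP bound. The two agree for one quality, and a numerical example shows that they can differ for several. The size of the difference was left undetermined. Their Lagrangian bound was later shown to be dominated by another LP [19], and still stronger LPs have followed [2, 10, 14].

We strengthen their theorem in two ways. Throughout, profit is maximized and the lower bounds on flows are zero.

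First, we make the theorem exact. The McCormick bound is at most
$$\kappa(l,r)=\max\{1,\ \min\{r/2,\ 2^{l-1}\}\}$$
times the Lagrangian bound of [1], and this factor is attained for every $l$ and $r$. In particular, a strict improvement is possible if and only if there are at least two qualities and three products.

Second, we prove a corresponding theorem for the later LPs. The Lagrangian relaxation that dualizes only the constraints linking different pools dominates these LPs, and we show that it is tractable for fixed $l$. Let $\rho_l(n)$ be the worst-case ratio of the source-and-terminal LP bound to this Lagrangian bound when each pool has at most $n$ streams and $n$ products. Table 1 lists our estimates. They also hold for the stronger LP of Jalilian and Kocuk [14].

**Table 1. Bounds on $\rho_l(n)$**

| qualities | lower bound | upper bound |
|---|---|---|
| $l=1$ | $2$ | $21$ |
| $l=2$ | $\Omega(\log n/\log\log n)$ | $O(\log n)$ |
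| $l=3$ | $\Omega(\log n/\log\log n)$ | $O(n^{1/3})$ |
| $l=4$ | $\Omega(n^{1/3})$ | $O(n^{1/3})$ |
| large fixed $l$ | $n^{1-O(1/\sqrt l)}$ | $O(n^{1-2/(\lceil l/2\rceil+1)})$ |
| unrestricted | $\Omega(n/\log n)$ | $O(n/\log n)$ |

Thus the distinction between one and several qualities found in [1] survives in a quantitative form: the Lagrangian advantage is bounded independently of $n$ if and only if $l=1$.

Section 2 states the problem and section 3 reviews earlier work. Section 4 defines the bounds, and section 5 studies the Lagrangian subproblem. Section 6 proves the exact ratio and the upper bounds of Table 1. Section 7 constructs the examples for the lower bounds.

## 2. Problem Description

We follow the formulation of [1]. Stream $i$ enters pool $j$ with flow $f_{ij}$, unit cost $c_{ij}$, and quality vector $\lambda_{ij}\in\mathbb R^l$. Pool $j$ has quality $q_j\in\mathbb R^l$ and sends flow $x_{jk}$ to product $k$. Product $k=1,\dots,r$ has price $d_k$, demand $S_k\ge0$, and quality limits $Z_k\in\mathbb R^l$.

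(*P*)
$$\max\ \sum_{j,k}d_kx_{jk}-\sum_{i,j}c_{ij}f_{ij}$$
$$\text{s.t.}\quad \sum_i f_{ij}=\sum_k x_{jk}\le C_j\qquad\text{for all } j\tag{1}$$
$$\sum_k x_{jk}q_j=\sum_i f_{ij}\lambda_{ij}\qquad\text{for all } j\tag{2}$$
$$\sum_j x_{jk}\le S_k\qquad\text{for all } k\tag{3}$$
$$\sum_j x_{jk}(q_j-Z_k)\le0\qquad\text{for all } k\tag{4}$$
$$0\le f_{ij}\le a_{ij},\qquad 0\le x_{jk}\le b_{jk},\qquad q_j^{\rm L}\le q_j\le q_j^{\rm U}.\tag{5}$$

All bounds are finite, and the box $[q_j^{\rm L},q_j^{\rm U}]$ contains every $\lambda_{ij}$. We have added pool capacities $C_j>0$, which may be redundant. A stream that bypasses the pools is modeled as a pool with one input. Constraints (3) may be supplemented by any linear inequalities in $(f,x)$ with nonnegative right-hand sides, such as shared supply limits. These are treated exactly like (3) below.

Arcs of zero capacity are deleted. The parameter $n\ge2$ bounds both the number of streams and the number of products attached to any one pool. We drop the index $j$ when discussing a single pool. We write $|a|$ for the sum of the entries of a nonnegative vector $a$, and $g^+=\max\{g,0\}$.

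## 3. Literature Review

Tawarmalani and Sahinidis [19] showed that the *pq*-relaxation dominates the Lagrangian bound of [1]. Further Lagrangian relaxations are studied by Almutairi and Elhedhli [3] and Gupte et al. [12]. Alfaki and Haugland [2] strengthened the *pq*-formulation by using both source and terminal proportions.

Dey, Kocuk, and Santana [10] described a pool by a nonnegative rank-one matrix. They found its convex hull when either the row sums or the column sums are bounded, together with the total. Jalilian and Kocuk [14] gave an exponential-size conic description of the hull with all these bounds, and a compact LP stronger than the intersection of the two hulls of [10]. The pool-wise Lagrangian relaxation below is the dual of optimization over the full hull. The relaxation is therefore not new; our contribution is its analysis.

Earlier worst-case results measure different quantities. Dey and Gupte [9] proved that the *pq* bound is at most $r$ times the global optimum, and that this is tight. Luedtke, Namazifar, and Linderoth [16] and Boland et al. [5] compared McCormick estimators with the envelopes of a single function. We know of no published determination of the ratios studied here. The inequalities of Luedtke et al. [15] convexify a pool together with a product quality constraint. They lie outside our comparison, and we do not claim to dominate them.

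Our proofs borrow the level-set argument of Charikar [8], a matrix decomposition of Lupanov [17], and incidence theorems of Chan and Har-Peled [7] and Sudakov and Tomon [18]. The enumeration in section 5 resembles the single-pool algorithms of [2, 6].

## 4. Lagrangian Upper Bounding

We write $z_P$ for the optimum of (*P*), and similarly for each relaxation.

**The relaxations of [1].** Substituting $\xi_{jk}=x_{jk}q_j$ makes (1)–(4) linear. Problem (*MCP*) replaces this substitution by the McCormick inequalities over (5). Problem (*LRP*) is the Lagrangian dual obtained by dualizing (1)–(4). By the minimax theorem, $z_{LRP}$ is the maximum profit subject to the linearized constraints, the bounds on $f$, and, for each pool,
$$(x,\xi)\in\mathcal H=\operatorname{conv}\{(x,(x_kq)_k):\ 0\le x\le b,\ q^{\rm L}\le q\le q^{\rm U}\}.\tag{6}$$

**The pool-wise relaxation.** Problem (*PLR*) dualizes only (3) and (4), with multipliers $u_k\ge0$ and $u'_k\in\mathbb R^l_+$. In a pool with throughput $X=|f|=|x|>0$, the flow from stream $i$ to product $k$ is $W_{ik}=f_ix_k/X$. These matrices, together with $0$, form the compact set
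$$\mathcal R=\Big\{W\ge0:\ \operatorname{rank}W\le1,\ \sum_kW_{ik}\le a_i,\ \sum_iW_{ik}\le b_k,\ \sum_{i,k}W_{ik}\le C\Big\}.$$
The quantities $f_i=\sum_kW_{ik}$, $x_k=\sum_iW_{ik}$, and $\xi_k=\sum_iW_{ik}\lambda_i$ are linear in $W$. The subproblem of the pool is
$$h(g)=\max_{W\in\mathcal R}\langle g,W\rangle,\qquad g_{ik}=d_k-u_k-c_i-u'_k\cdot(\lambda_i-Z_k).\tag{7}$$
The bound $z_{PLR}$ is the infimum over the multipliers of
$$\theta(u,u')=\sum_ku_kS_k+\sum_jh_j(g_j).\tag{8}$$
Again by the minimax theorem, $z_{PLR}$ is the maximum profit subject to (3), (4), and $W_j\in\operatorname{conv}\mathcal R_j$ for all $j$.

**The later LPs.** The source-and-terminal relaxation (*STP*) replaces $\mathcal R$ by the set of $W\ge0$ for which there are probability vectors $t$ and $s$ with
$$W_{ik}\le b_kt_i,\qquad \sum_kW_{ik}\le Ct_i,\tag{9}$$
$$W_{ik}\le a_is_k,\qquad \sum_iW_{ik}\le Cs_k.\tag{10}$$
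This set is the intersection of the two hulls of [10]. The *pq*-relaxation (*PQ*) keeps only (9) and $f\le a$.

Call a relaxation *monotone* if it replaces each $\mathcal R$ by a superset that is closed under decreasing entries toward zero. Problems (*PQ*) and (*STP*) are monotone. So is the LP of [14, eq 7], which for zero lower bounds only bounds the entries of $W\ge0$ from above by auxiliary variables. Its value lies between $z_{PLR}$ and $z_{STP}$.

The following chain collects known comparisons [1, 2, 10, 19].

**Proposition 4.1.** $0\le z_P\le z_{PLR}\le z_{STP}\le z_{PQ}\le z_{LRP}\le z_{MCP}$.

*Proof.* The zero flow is feasible, and the second inequality is weak duality. A nonzero $W\in\mathcal R$ satisfies (9) and (10) with $t=f/X$ and $s=x/X$. Summing the first part of (10) over $k$ gives $f\le a$. If $W$ satisfies (9), then $(x,\xi)$ is the convex combination, with weights $t_i>0$, of the generators of (6) having $x_k=W_{ik}/t_i$ and $q=\lambda_i$. Finally, every generator of (6) satisfies the McCormick inequalities. □

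We define $\rho_l(n)$ as the least $\rho$ such that $z_{STP}\le\rho\,z_{PLR}$ for all instances with parameters $l$ and $n$. It is nondecreasing in both parameters.

## 5. Properties of the Lagrangian Subproblem

A matrix has *order $l$* if it can be written as
$$g_{ik}=\beta_k-\gamma_i+\alpha_k\cdot\lambda_i,\qquad \alpha_k,\lambda_i\in\mathbb R^l.\tag{11}$$
The matrices in (7) have order $l$. Dualizing additional inequalities in $(f,x)$ changes only $\beta$ and $\gamma$.

**Theorem 5.1.** *For fixed $l$ and rational data, $z_{PLR}$ can be computed within additive error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* We first evaluate $h(g)$. For fixed $(q,X)$, the subproblem separates into an LP in $x$ and an LP in $f$.

The LP in $x$ is solved by filling the products in decreasing order of $\beta_k+\alpha_k\cdot q$. The hyperplanes on which two such expressions agree divide $\mathbb R^l$ into polynomially many faces. Hence an optimal $x$ follows one of polynomially many patterns, each of which puts all but one coordinate at prescribed bounds.

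The LP in $f$ minimizes $\gamma\cdot f$ over a box subject to $l+1$ equations. After a lexicographic perturbation of $\gamma$, the signs of the reduced costs determine the nonbasic variables from an optimal basis. This gives $O(n^{l+1})$ patterns for $f$, independently of $(q,X)$.

Each pair of patterns leaves a quadratically constrained quadratic program in at most $2l+3$ variables, including $q$ and $X$. Its value can be found to any accuracy in polynomial time by bisection and real algebraic decision procedures [4]. The largest of these values is $h(g)$.

It remains to bound the multipliers, since there may be no Slater point. Below, $M$ denotes various computable bounds of polynomial bit length, and norms are maximum norms. Let $\mathcal K=\prod_j\operatorname{conv}\mathcal R_j$, and let $\Pi$ be the polytope of $W\ge0$ satisfying (3) and (4). Let $E$ be the union of the supports of the points of $\Pi$.

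A matrix with one nonzero entry has rank one, so $\mathcal K$ contains all $W$ with entries in $[0,1/M]$. For each coordinate in $E$, choose a vertex of $\Pi$ that is positive there. Averaging these vertices and scaling down gives $W^0\in\Pi$ and $\delta\ge1/M$ such that every point supported on $E$ and within $\delta$ of $W^0$ lies in $\mathcal K$.

Take $W\in\mathcal K$, and let $\nu=\nu(W)$ be its total violation of (3) and (4). Hoffman's error bound [13] gives $W'\in\Pi$ with $\|W-W'\|\le M\nu$. Thus the entries of $W$ outside $E$ are at most $M\nu$.

Write each $W_j$ as a convex combination of matrices in $\mathcal R_j$. Consider a nonzero term $fx^{\mathsf T}/X$ whose entries outside $E$ sum to $\omega$. Set to zero its rows with $f_i\le\sqrt{\omega X}$ and its columns with $x_k\le\sqrt{\omega X}$. The surviving entries exceed $\omega$, so they lie in $E$. The new matrix belongs to $\mathcal R_j$ and has lost at most $2n\sqrt{\omega C_j}$ units of flow. By concavity of the square root, we obtain $W''\in\mathcal K$, supported on $E$, with $\|W-W''\|\le M\sqrt\nu$.

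Since $\nu\le M$, we have $\Delta=\|W'-W''\|\le M\sqrt\nu$. If $\Delta=0$, then $W'\in\Pi\cap\mathcal K$. Otherwise put $\eta=\Delta/(\Delta+\delta)$. The point
$$(1-\eta)W'+\eta W^0=(1-\eta)W''+\eta\Big(W^0+\frac{\delta}{\Delta}(W'-W'')\Big)$$
lies in $\Pi\cap\mathcal K$. In either case this set has a point within $M\sqrt\nu$ of $W$, so the profit of $W$ is at most $z_{PLR}+M\sqrt\nu$.

The minimum of $\theta$ over multipliers in $[0,\Lambda]$ equals the maximum over $\mathcal K$ of the profit minus $\Lambda\nu(W)$. It is therefore at most $z_{PLR}+M^2/(4\Lambda)$. Take $\Lambda=M^2/\varepsilon$ and minimize the convex function $\theta$ over this box by the ellipsoid method [11]. □

The next two lemmas reduce the comparison of bounds to questions about one matrix. Give the rows and columns positive *masses* $a_i$ and $b_k$. Call $g$ *normalized* if
$$f^{\mathsf T}gx<\max\{|f|,|x|\}\qquad\text{whenever }0\le f\le a,\ 0\le x\le b,\ (f,x)\ne0.\tag{12}$$
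Submatrices inherit this property. The *weight* of $g$ is $\sum_{i,k}a_ib_kg_{ik}^+$.

**Lemma 5.2.** *Suppose that, for all masses, every normalized matrix of order $l$ with at most $n$ rows and $n$ columns has weight at most $H(|a|+|b|)$. Then $\rho_l(n)\le2H+1$.*

*Proof.* Fix a pool, a matrix $g$ of order $l$, and a number $h>h(g)\ge0$. Put $g'_{ik}=g_{ik}/h-1/C$. This matrix has order $l$, and we claim that it is normalized.

Suppose first that $|f|=|x|=X>0$. If $X\le C$, then $f^{\mathsf T}g'x/X\le h(g)/h<1$. If $X>C$, scaling both vectors by $C/X$ shows that $f^{\mathsf T}gx/X\le h(g)X/C$, and so $f^{\mathsf T}g'x\le0$. If $|f|$ and $|x|$ are positive and unequal, scale down the larger vector to reduce (12) to the balanced case. If exactly one vector is zero, (12) is immediate.

Now let $W$ satisfy (9) and (10). For $\tau>0$, set $I_\tau=\{i:t_i\ge\tau a_i\}$ and $T_\tau=\{k:s_k\ge\tau b_k\}$. Since $W_{ik}\le a_ib_k\min\{t_i/a_i,s_k/b_k\}$,
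$$\langle g',W\rangle\le\int_0^\infty\sum_{I_\tau\times T_\tau}a_ib_k(g'_{ik})^+\,d\tau\le H\int_0^\infty\Big(\sum_{I_\tau}a_i+\sum_{T_\tau}b_k\Big)d\tau=2H.$$
The entries of $W$ sum to at most $C$. Letting $h$ decrease to $h(g)$ therefore gives $\langle g,W\rangle\le(2H+1)h(g)$.

For any multipliers, a feasible point of (*STP*) has profit at most $\sum_ku_kS_k+\sum_j\langle g_j,W_j\rangle$. The first sum is nonnegative, so the profit is at most $(2H+1)\theta(u,u')$. □

**Lemma 5.3.** *Consider at most $n$ rows and $n$ columns with $|a|=|b|=C$. Let $E$ be a nonempty set of pairs $(i,k)$, with values $w_{ik}>0$ on $E$. Suppose a sequence of matrices of order $l$ tends to $w$ on $E$ and to $-\infty$ outside $E$. Let $h_E$ be the maximum of $\sum_Ew_{ik}V_{ik}$ over $V\in\mathcal R$ supported on $E$. Then*
$$\rho_l(n)\ge\frac1{Ch_E}\sum_{(i,k)\in E}w_{ik}a_ib_k.$$
*The same lower bound holds when (STP) is replaced by any monotone relaxation.*

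*Proof.* Let $W$ agree with $ab^{\mathsf T}/C$ on $E$ and vanish elsewhere. Since $ab^{\mathsf T}/C\in\mathcal R$, every monotone relaxation of $\mathcal R$ contains $W$.

Take a matrix $g$ of the sequence, written as in (11). Choose $e\in\mathbb R^l$ such that $u'_k=e-\alpha_k\ge0$ for all $k$. Build a one-pool instance with capacities $a,b,C$, qualities $\lambda_i$, and
$$c_i=\gamma_i-e\cdot\lambda_i,\qquad Z_k=\frac{\sum_iW_{ik}\lambda_i}{\sum_iW_{ik}},\qquad d_k=\beta_k-u'_k\cdot Z_k,\qquad S_k=b_k.$$
If column $k$ of $W$ is zero, $Z_k$ is arbitrary. Adding one constant to all costs and prices makes them positive and changes no profit.

The multipliers $u=0$ and $u'$ produce exactly $g$ in (7), so $z_{PLR}\le h(g)$. The matrix $W$ satisfies (3), and it satisfies (4) with equality. Its profit is thus $\langle g,W\rangle$, which tends to $\sum_Ew_{ik}a_ib_k/C$.

Maximizers in (7) have nonnegative value, so their entries outside $E$ tend to zero along the sequence. Those entries eventually contribute nonpositively. Compactness of $\mathcal R$ gives $\limsup h(g)\le h_E$. □

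## 6. Comparisons of Bounds

### 6.1. The McCormick Relaxation

The following result contains theorems 6.1, 6.3, and 6.4 of [1] for problems with zero lower bounds on flows.

**Theorem 6.1.** *Every instance of (P) with $l\ge1$ qualities and at most $r$ products satisfies*
$$z_{LRP}\le z_{MCP}\le\kappa(l,r)\,z_{LRP}.$$
*For every $l$ and $r$, some such instance with one pool has $z_P=z_{LRP}=1$ and $z_{MCP}=\kappa(l,r)$.*

*Proof.* Dividing $(f,x,\xi)$ by $\kappa\ge1$ preserves the linearized constraints and the bounds on $f$. For the upper bound, it therefore suffices to show that each pool of a point of (*MCP*) has $(x,\xi)\in\kappa\mathcal H$. Since $0\in\mathcal H$, we need only write $(x,\xi)$ as a nonnegative combination of points of $\mathcal H$ whose coefficients sum to at most $\kappa$.

Rescale each pair $(x_k,\xi_k)$ so that $b_k=1$. For each quality $w$, substitute
$$q_w=q_w^{\rm L}+(q_w^{\rm U}-q_w^{\rm L})y_w,\qquad \xi_{kw}=q_w^{\rm L}x_k+(q_w^{\rm U}-q_w^{\rm L})\zeta_{kw}.$$
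If the two quality bounds coincide, take $y_w=\zeta_{kw}=0$. The McCormick inequalities become
$$0\le\zeta_{kw}\le x_k,\qquad \zeta_{kw}\le y_w,\qquad x_k-\zeta_{kw}\le1-y_w.\tag{13}$$
The generators of $\mathcal H$ now have flows in $[0,1]^r$ and quality in $[0,1]^l$.

*The factor $2^{l-1}$.* For $\sigma\in\{0,1\}^l$, define
$$m_{k\sigma}=x_k\prod_{w:\sigma_w=1}\frac{\zeta_{kw}}{x_k}\prod_{w:\sigma_w=0}\Big(1-\frac{\zeta_{kw}}{x_k}\Big),$$
with $m_{k\sigma}=0$ if $x_k=0$. Then $\sum_\sigma m_{k\sigma}=x_k$ and $\sum_\sigma m_{k\sigma}\sigma=\zeta_k$. Put $\mu_\sigma=\max_km_{k\sigma}$. The point $(x,\zeta)$ is the combination, with coefficients $\mu_\sigma>0$, of the generators having flows $m_{k\sigma}/\mu_\sigma$ and quality $\sigma$. By (13), $\mu_\sigma\le y_1$ if $\sigma_1=1$, and $\mu_\sigma\le1-y_1$ otherwise. Hence $\sum_\sigma\mu_\sigma\le2^{l-1}$.

*The factor $\max\{1,r/2\}$.* With one product, $(x,\zeta)$ is itself a generator. With two products, put $o=(x_1+x_2-1)^+$. Use the flow vectors $(1,1)$, $(1,0)$, and $(0,1)$ with coefficients $o$, $x_1-o$, and $x_2-o$. These coefficients sum to at most 1. Suitable qualities exist if, for each $w$, there is a contribution $p_w$ of the first generator such that
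$$0\le p_w\le o,\qquad 0\le\zeta_{kw}-p_w\le x_k-o\quad(k=1,2).$$
If $o=0$, take $p_w=0$. If $o>0$, take $p_w=\min\{o,\zeta_{1w},\zeta_{2w}\}$. This works because $\zeta_{kw}\le x_k$ and, by (13),
$$\zeta_{1w}-\zeta_{2w}\le1-x_2=x_1-o,$$
and likewise with the products exchanged.

Thus, for general $r\ge2$, the restriction of $(x,\zeta)$ to any two products lies in $\mathcal H$. The point $(x,\zeta)$ is the sum of these $\binom r2$ restrictions divided by $r-1$. The coefficients sum to $r/2$.

*Attainment.* Let $N=\min\{r,2^l\}$. Take one pool with capacity $N$ and quality box $[0,1]^l$. For each $\sigma\in\{0,1\}^l$, there is a stream with quality $\sigma$, capacity $N$, and cost $l-|\sigma|$. Choose distinct vectors $\sigma^1,\dots,\sigma^N$, and create $N$ products with
$$Z_k=\sigma^k,\qquad d_k=1+l-|\sigma^k|,\qquad b_k=S_k=1.$$
Serving product 1 from stream $\sigma^1$ gives $z_P\ge1$. The point $q=(\frac12,\dots,\frac12)$, $x_k=f_{\sigma^k}=\frac12$, $\xi_k=\frac12\sigma^k$, with all other flows zero, is feasible for (*MCP*). Its profit is $N/2$.

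By (1) and (2), the profit of any point of (*LRP*) is $\sum_k\big[x_k+\sum_w(\xi_{kw}-\sigma^k_wx_k)\big]$. By (4), $\xi_{kw}\le0$ whenever $\sigma^k_w=0$. The profit is therefore at most
$$\sum_k\Big[x_k-\sum_{w:\sigma^k_w=1}(x_k-\xi_{kw})-\sum_{w:\sigma^k_w=0}\xi_{kw}\Big].$$
The set $\mathcal H$ is generated by points with $q\in\{0,1\}^l$. At such a point, this linear function equals $\sum_kx_k(1-\|q-\sigma^k\|_1)\le1$. Hence $z_P=z_{LRP}=1$ and $z_{MCP}\ge\max\{1,N/2\}=\kappa(l,r)$. □

### 6.2. Single-Quality Pooling Problems

We now compare (*STP*) with (*PLR*). For one quality, the matrix of the subproblem can be ordered so that it is supermodular, and this limits its weight.

**Theorem 6.2.** *Every single-quality instance of (P) satisfies $z_{STP}\le21\,z_{PLR}$.*

*Proof.* By lemma 5.2, it suffices to show that a normalized matrix of order 1 has weight at most $10(|a|+|b|)$.

Sort the rows by increasing $\lambda_i$ and the columns by increasing $\alpha_k$. Replace each row and column by an interval whose length is its mass. The matrix becomes a step function $g(i,k)$ on $[0,|a|]\times[0,|b|]$. By (11),
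$$g(i,k)+g(i',k')\ge g(i,k')+g(i',k)\qquad\text{if }(i'-i)(k'-k)\ge0.$$
Let $I$ and $T$ be sets of rows and columns with positive lengths $|I|$ and $|T|$. By (12), the average of $g$ on $I\times T$ is less than $1/\min\{|I|,|T|\}$. Suppose that $I$ follows $i$ and $T$ follows $k$, or that $I$ precedes $i$ and $T$ precedes $k$. Averaging over $(i',k')\in I\times T$ gives
$$g(i,k)>\frac1{|T|}\int_Tg(i,k')\,dk'+\frac1{|I|}\int_Ig(i',k)\,di'-\frac1{\min\{|I|,|T|\}}.\tag{14}$$

A *line* is a row or column of the rectangle. The weight of a subset of a line is the integral of $g^+$ over it. If a line has weight at most 6, mark all of it. Otherwise, taking its largest values first, choose $\tau>0$ and a subset $Q$ of weight 6 with $g\ge\tau$ on $Q$ and $g\le\tau$ elsewhere on the line. Let $G\supseteq Q$ be the part of the line where $g\ge2\tau/3$. Mark

- the set $Q$;
- a closed initial segment and a closed final segment of the line, each of weight 1;
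- a final portion of $G$ of weight 2, including its first point.

Use the same marks for lines that come from the same matrix row or column. Each line has marked weight at most 10. It suffices to prove that every point with $g(i,k)>0$ is marked by its row or its column.

Suppose that $(i,k)$ is such a point and is marked by neither. Its row and column then have thresholds $\tau$ and $\tau'$, and
$$g(i,k)\le\min\{\tau,\tau'\}.\tag{15}$$
The set $Q$ of the row contains a set $T$ of weight 3 lying on one side of $k$, and $|T|\le3/\tau$. On the corresponding side of $i$, the positive part $I$ of the column's marked segment has weight 1. By (14),
$$g(i,k)>\frac3{|T|}+\frac1{|I|}-\frac1{\min\{|I|,|T|\}}\ge\frac2{|T|}\ge\frac{2\tau}3.$$
Thus the point belongs to the set $G$ of its row. By symmetry, it also belongs to the set $G$ of its column.

Now let $T$ and $I$ be the marked final portions of these two sets. They follow the unmarked point, have weight 2, and satisfy $|T|\le3/\tau$ and $|I|\le3/\tau'$. A second use of (14) gives
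$$g(i,k)>\frac2{|T|}+\frac2{|I|}-\frac1{\min\{|I|,|T|\}}\ge\frac3{\max\{|I|,|T|\}}\ge\min\{\tau,\tau'\}.$$
This contradicts (15). □

### 6.3. Multiple-Quality Case

We use the following theorem of Chan and Har-Peled [7, lemmas 3.10 and 3.12]. Its implied constant depends only on $l$.

**Lemma 6.3.** *Let $D=\lceil l/2\rceil$. If the incidence graph of $N_1$ points and $N_2$ halfspaces in $\mathbb R^{l+1}$ contains no complete bipartite graph $K_{m,m}$, then its number of edges is*
$$O\big(m^{2/(D+1)}(N_1N_2)^{D/(D+1)}+m(N_1+N_2)\big).$$

**Theorem 6.4.** *For fixed $l$ and $D=\lceil l/2\rceil$,*
$$\rho_l(n)=O\big(\log n+n^{(D-1)/(D+1)}\big).$$
*In particular, $\rho_2(n)=O(\log n)$ and $\rho_3(n)\le\rho_4(n)=O(n^{1/3})$.*

*Proof.* We apply lemma 5.2. Let $g$ be normalized and of order $l$. By scaling the masses and scaling $g$ inversely, we may assume $|a|+|b|=1$.

Fix $\tau>0$ different from every entry. The condition $g_{ik}>\tau$ says that $(\lambda_i,\gamma_i)\in\mathbb R^{l+1}$ lies in a halfspace determined by $k$. Take any submatrix, with total row mass $A$ and total column mass $B$. For small $\mu>0$, make $\lfloor a_i/\mu\rfloor$ copies of point $i$ and $\lfloor b_k/\mu\rfloor$ copies of halfspace $k$. A small perturbation makes the copies distinct and preserves all incidences.

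Put $m=\lceil1/(\tau\mu)\rceil$. A $K_{m,m}$ among the copies would give $f\le a$ and $x\le b$ with $|f|=|x|=m\mu$ and $f^{\mathsf T}gx>\tau(m\mu)^2\ge m\mu$, contrary to (12). Apply lemma 6.3, multiply by $\mu^2$, and let $\mu\to0$. Within the submatrix, we obtain
$$\sum_{g_{ik}>\tau}a_ib_k=O\Big(\tau^{-2/(D+1)}(AB)^{D/(D+1)}+\frac{A+B}{\tau}\Big).\tag{16}$$

We next remove pairs with very different masses. For a row $i$, the columns with $b_k\le a_i/n$ have total mass at most $a_i$. Apply (12) to this row and to those of these columns in which its entry is positive. Such pairs contribute at most $a_i$ to the weight. Summing over rows, and arguing symmetrically for columns, shows that all pairs whose masses differ by a factor of at least $n$ contribute at most 1.

Let $e(\tau)$ be the sum of $a_ib_k$ over the remaining pairs with $g_{ik}>\tau$. These pairs contribute $\int_0^\infty e(\tau)\,d\tau$. The range $\tau\le1$ contributes at most 1. By (16), the range $1\le\tau\le n$ contributes $O(\log n+n^{(D-1)/(D+1)})$.

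Finally, let $\tau\ge n$. Applying (12) to one entry shows that $g_{ik}>\tau$ forces $\min\{a_i,b_k\}<1/\tau$. For the remaining pairs, it also forces $\max\{a_i,b_k\}<n/\tau$. These pairs lie in two submatrices, each having total mass at most $n/\tau$ on one side and at most $\min\{1,n^2/\tau\}$ on the other. By (16),
$$e(\tau)=O\Big(n^{D/(D+1)}\tau^{-(D+2)/(D+1)}+\frac{\min\{1,n^2/\tau\}}{\tau}\Big).$$
The integral over $[n,\infty)$ is again $O(n^{(D-1)/(D+1)}+\log n)$. □

**Theorem 6.5.** *Uniformly in $l$, $\rho_l(n)=O(n/\log n)$.*

*Proof.* Let $g$ be normalized. Following [17], divide its columns into at most $\lceil n/m\rceil$ groups of size at most $m=\lceil\frac12\log_2n\rceil$. For a nonempty subset $T$ of a group, let $I_T$ be the set of rows whose positive entries within that group are exactly those in $T$.

The blocks $I_T\times T$ partition the positive entries. By (12), each block has weight at most $\sum_{I_T}a_i+\sum_Tb_k$. A row belongs to at most $\lceil n/m\rceil$ blocks, and a column to at most $2^{m-1}\le\sqrt n$. Lemma 5.2 applies with $H=\max\{\lceil n/m\rceil,\sqrt n\}$. □

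## 7. Worst-Case Examples

**Theorem 7.1.** *The following lower bounds hold, already for instances with one pool:*

1. *$\rho_1(n)\ge2$;*
2. *$\rho_2(n)=\Omega(\log n/\log\log n)$;*
3. *$\rho_4(n)=\Omega(n^{1/3})$;*
4. *$\rho_l(n)=\Omega(n^{1-4/(d+3)})$ for every fixed odd $d\ge3$ and $l\ge d(d+3)/2$;*
5. *$\rho_l(n)=\Omega(n/\log n)$ for $l\ge n$.*

*They remain valid when (STP) is replaced by any monotone relaxation.*

*Proof.* We apply lemma 5.3. The support of a rank-one matrix is a product of a set of rows and a set of columns, which will limit $h_E$.

*Example 1.* Take $a=(1,N)$, $b=(N,1)$, and $C=N+1$. The matrices $g_{ik}=1-M(i-k)^2$ have order 1. As $M\to\infty$, they give $E=\{(1,1),(2,2)\}$ and $w=1$. A rank-one matrix supported on $E$ has at most one nonzero entry, so $h_E=1$. The ratio is at least $2N/(N+1)$, which tends to 2.

*Example 2.* Take a complete $L$-ary tree of depth $L\ge2$. The streams are its leaves, with $a_i=L^{-L}$. The products are its nonroot nodes, with $b_k=L^{-m-1}$ at depth $m$. Thus $|a|=|b|=C=1$, and there are at most $2L^L$ nodes.

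Label the children of each node by $0,\dots,L-1$. Assign the number $y=\sum_{v\le m}e_v\varepsilon^v$ to the node reached by labels $e_1,\dots,e_m$. For a product $k$ at depth $m$, set
$$g_{ik}=L^m\big(1-\varepsilon^{-2m-1}(y_i-y_k)^2\big).$$
This matrix has order 2, with $\lambda_i=(y_i,y_i^2)$. If leaf $i$ lies in the subtree of $k$, then $|y_i-y_k|=O(\varepsilon^{m+1})$. Otherwise $|y_i-y_k|\ge\varepsilon^m/2$ for small $\varepsilon$. Letting $\varepsilon\to0$ gives the set $E$ of pairs with $i$ in the subtree of $k$, and $w_{ik}=L^m$. That subtree has stream mass $L^{-m}$, so $\sum_Ew_{ik}a_ib_k=|b|=1$.

The products used by a nonzero $V\in\mathcal R$ supported on $E$ lie on one root-to-leaf path. If the deepest has depth $m$, the total flow is at most $L^{-m}$. The deepest product contributes at most $L^m L^{-m-1}=1/L$. The others together contribute at most $L^{m-1}L^{-m}=1/L$. Hence $h_E\le2/L$ and $\rho_2(2L^L)\ge L/2$, which proves part 2.

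In the remaining examples there are $n$ streams and $n$ products, with $a_i=b_k=w_{ik}=1$ and $C=n$. If $E$ contains no $K_{m,m}$, then a rank-one matrix supported on $E$ uses fewer than $m$ rows or fewer than $m$ columns. Therefore $h_E\le m-1$, and lemma 5.3 gives
$$\rho_l(n)\ge\frac{|E|}{n(m-1)}.\tag{17}$$

*Example 3.* We use Elekes's grid and the standard lifting of lines to halfspaces (see [7, remark 3.11]). Let $n=2N^3$. Both the streams $(y_1,y_2)$ and the products $(e_1,e_2)$ range over $\{1,\dots,N\}\times\{1,\dots,2N^2\}$. Set
$$g=1-M(y_2-e_1y_1-e_2)^2.$$
This matrix has order 4, with $\gamma=My_2^2$ and $\lambda=(y_1,y_2,y_1^2,y_1y_2)$. As $M\to\infty$, the set $E$ consists of point–line incidences, so it contains no $K_{2,2}$. Each of the $N^3$ lines with $e_2\le N^2$ contains $N$ grid points. By (17), $\rho_4(2N^3)\ge N/2$.

*Example 4.* Let $d$ be odd. Sudakov and Tomon [18, theorem 1.7] give a constant $m=m(d)$ and configurations of $n$ points and $n$ hyperplanes in $\mathbb R^d$ with no $K_{m,m}$ and with
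$$\Omega\big(n^{2-2(2d+3)/((d+2)(d+3))}\big)$$
incidences. This number is $\Omega(n^{2-4/(d+3)})$. Let $g_{ik}$ be 1 minus $M$ times the squared distance from point $i$ to hyperplane $k$. Taking as qualities the $d(d+3)/2$ monomials of degrees 1 and 2 shows that $g$ has the required order. Let $M\to\infty$ and apply (17).

*Example 5.* Put each pair in $E$ independently with probability $1/2$, and let $m=\lceil2\log_2n\rceil$. The probability that $E$ contains a $K_{m,m}$ is at most $\binom nm^22^{-m^2}\le1/(m!)^2\le1/4$. The probability that $|E|\ge n^2/2$ is at least $1/2$. Hence some $E$ of this size contains no $K_{m,m}$. Every matrix with $n$ rows has order $n$, with the unit vectors as qualities. By (17), $\rho_n(n)\ge n/(4\log_2n)$. □

## 8. Conclusions

For pooling problems with zero lower bounds on flows, we determined the exact worst-case factor by which the Lagrangian bound of [1] improves on the McCormick bound. We also showed that the pool-wise Lagrangian relaxation retains an advantage over the later source-and-terminal and rank-one LPs. This advantage is at most a constant factor for one quality and is unbounded for two or more. With four qualities it reaches order $n^{1/3}$, while the bound remains computable to any accuracy in polynomial time.

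Our estimates of $\rho_l(n)$ are tight up to constant factors for $l=1$, for $l=4$, and for unrestricted $l$. The best constant for $l=1$, a factor $\log\log n$ for $l=2$, and the exponents for the other fixed $l$ remain open. The examples of section 7 use data of widely different magnitudes, and we have not measured the gain on industrial instances.

## Literature Cited

(1) Adhya, N.; Tawarmalani, M.; Sahinidis, N. V. A Lagrangian Approach to the Pooling Problem. *Ind. Eng. Chem. Res.* **1999**, *38*, 1956–1972.

(2) Alfaki, M.; Haugland, D. Strong Formulations for the Pooling Problem. *J. Global Optim.* **2013**, *56*, 897–916.

(3) Almutairi, H.; Elhedhli, S. A New Lagrangean Approach to the Pooling Problem. *J. Global Optim.* **2009**, *45*, 237–257.

(4) Basu, S.; Pollack, R.; Roy, M.-F. *Algorithms in Real Algebraic Geometry*, 2nd ed.; Springer: Berlin, 2006.

(5) Boland, N.; Dey, S. S.; Kalinowski, T.; Molinaro, M.; Rigterink, F. Bounding the Gap between the McCormick Relaxation and the Convex Hull for Bilinear Functions. *Math. Program.* **2017**, *162*, 523–535.

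(6) Boland, N.; Kalinowski, T.; Rigterink, F. A Polynomially Solvable Case of the Pooling Problem. *J. Global Optim.* **2017**, *67*, 621–630.

(7) Chan, T. M.; Har-Peled, S. On the Number of Incidences When Avoiding an Induced Biclique in Geometric Settings. In *Proceedings of SODA*, 2023; arXiv:2112.14829.

(8) Charikar, M. Greedy Approximation Algorithms for Finding Dense Components in a Graph. In *Proceedings of APPROX*, 2000; pp 84–95.

(9) Dey, S. S.; Gupte, A. Analysis of MILP Techniques for the Pooling Problem. *Oper. Res.* **2015**, *63*, 412–427.

(10) Dey, S. S.; Kocuk, B.; Santana, A. Convexifications of Rank-One-Based Substructures in QCQPs and Applications to the Pooling Problem. *J. Global Optim.* **2020**, *77*, 227–272; preprint arXiv:1902.00739.

(11) Grötschel, M.; Lovász, L.; Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*; Springer: Berlin, 1988.

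(12) Gupte, A.; Ahmed, S.; Dey, S. S.; Cheon, M. S. Relaxations and Discretizations for the Pooling Problem. *J. Global Optim.* **2017**, *67*, 631–669.

(13) Hoffman, A. J. On Approximate Solutions of Systems of Linear Inequalities. *J. Res. Natl. Bur. Stand.* **1952**, *49*, 263–265.

(14) Jalilian, M.; Kocuk, B. Improved Rank-One-Based Relaxations and Bound Tightening Techniques for the Pooling Problem. *Optim. Eng.* **2025**; arXiv:2306.10810.

(15) Luedtke, J.; D'Ambrosio, C.; Linderoth, J.; Schweiger, J. Strong Convex Nonlinear Relaxations of the Pooling Problem. *SIAM J. Optim.* **2020**, *30*, 1582–1609.

(16) Luedtke, J.; Namazifar, M.; Linderoth, J. Some Results on the Strength of Relaxations of Multilinear Functions. *Math. Program.* **2012**, *136*, 325–351.

(17) Lupanov, O. B. On Rectifier and Switching-and-Rectifier Schemes. *Dokl. Akad. Nauk SSSR* **1956**, *111*, 1171–1174.

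(18) Sudakov, B.; Tomon, I. Evasive Sets, Covering by Subspaces, and Point-Hyperplane Incidences. *Discrete Comput. Geom.* **2024**; arXiv:2207.13077.

(19) Tawarmalani, M.; Sahinidis, N. V. *Convexification and Global Optimization in Continuous and Mixed-Integer Nonlinear Programming*; Kluwer: Dordrecht, 2002; Chapter 9.
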